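# Smale's point estimates on Riemannian manifolds: a short proof under the one-piece γ-condition

Claude

*Autonomous unpublished manuscript*

A short proof is given of the α-theorem of Li & Wang (2006, *IMA J. Numer. Anal.*, **26**, 228–251) for Newton's method applied to a $C^2$ vector field on a complete Riemannian manifold. It consists in applying Gronwall's inequality to the Newton correction along a geodesic. The constant $3-2\sqrt2$ and the error bounds are unchanged, while the two-piece γ-condition is weakened to the one-piece condition. The same lemma yields both γ-theorems of that paper, again under the one-piece condition.

*Keywords*: Newton's method; Riemannian manifold; point estimates; γ-condition; Gronwall's inequality.

## 1. Introduction

The theorems of Kantorovich (see Kantorovich & Akilov, 1982) and Smale (1986) certify the convergence of Newton's method from information at or near the initial point. They were carried over to vector fields on Riemannian manifolds by Ferreira & Svaiter (2002) and Dedieu *et al.* (2003), respectively. Li & Wang (2006) then replaced the analyticity required in Smale's theory by a Riemannian form of the γ-condition of Wang & Han (1997). Their $k$-piece γ-condition (Definition 2.1) bounds the second derivative of the field after parallel transport along $k$ consecutive minimizing geodesics.

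Let $X$ be a $C^2$ vector field on a complete Riemannian manifold $M$. Where $\mathrm DX$ is invertible, define the Newton correction $N$ and Newton's method by
$$N(p)=-\mathrm DX(p)^{-1}X(p),\qquad p_{n+1}=\exp_{p_n}N(p_n).\tag{1.1}$$
Given $\gamma>0$, put $\beta=\|N(p_0)\|$ and $\alpha=\beta\gamma$. The iteration is stationary if $\beta=0$. For $0<\alpha\le3-2\sqrt2$, set
$$\Delta=\sqrt{(1+\alpha)^2-8\alpha},\qquad r_1=\frac{1+\alpha-\Delta}{4\gamma},\qquad r_2=\frac{1+\alpha+\Delta}{4\gamma},$$
$$\eta=\frac{r_1}{r_2},\qquad \mu=\mu(\alpha)=\frac{1-\alpha-\Delta}{1-\alpha+\Delta},\qquad C_n(\alpha)=\frac{(1-\mu^{2^n})\,\Delta\,\eta\mu^{2^n-1}}{2\alpha(1-\eta\mu^{2^n-1})(1-\eta\mu^{2^{n+1}-1})}.$$
At $\alpha=3-2\sqrt2$ the last quotient is $0/0$ and is understood as its limit. Write $\mathbf B(p,r)$ for the open metric ball and $\mathbf r_p$ for the injectivity radius at $p$. The main result of Li & Wang (2006, Theorem 4.1) reads as follows.

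**THEOREM 1.1** Assume that $0<\alpha\le3-2\sqrt2$, that $\beta\le(2-\sqrt2)\mathbf r_{p_0}$ and that the two-piece γ-condition holds at $p_0$ in $\mathbf B(p_0,r_1)$. Then all the iterates (1.1) exist, they converge to a zero of $X$ in $\overline{\mathbf B(p_0,r_1)}$, and
$$d(p_{n+1},p_n)\le C_n(\alpha)\,d(p_1,p_0),\qquad n\ge0.$$

The original proof transports everything back to $p_0$ along the broken geodesic through $p_0,p_n,p_{n+1}$. It bounds $\mathrm DX(p_{n+1})^{-1}$ by a perturbation argument along both pieces, bounds $X(p_{n+1})$ by a Taylor remainder, and multiplies the two bounds. The later treatments of Alvarez *et al.* (2008), Li & Wang (2008) and Bittencourt & Ferreira (2015) cover more general majorant conditions, but they too rest on two-piece geodesics. The simplest argument known to us, that of Bittencourt & Ferreira (2015, Section 3), retains both of these estimates.

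The aim of this paper is to give a proof that needs neither of them. The one-piece condition bounds the scalar function $\|\mathrm DX^{-1}\mathrm D^2X\|$, which does not depend on any path. This function controls a linear differential equation for $N$ along every geodesic, and the Newton correction of the scalar majorant solves the comparison equation exactly. Each induction step is therefore one application of Gronwall's inequality. There is no transport along broken geodesics, no Taylor remainder of $X$, and no need to know whether the Newton steps minimize length. As a result, Theorem 1.1 holds under the one-piece condition; we know of no earlier proof of this.

The whole proof, scalar formulae included, consists of Lemmas 2.1 and 2.2 and Section 4. Sections 3 and 5 derive the two γ-theorems of Li & Wang (2006) from the same lemmas, and Section 6 treats analytic fields.

Several ingredients are borrowed. The majorant and the formulae for its iterates are due to Wang & Han (1990) and Wang (1999). Our induction hypothesis describes the invariant sets of Ferreira & Svaiter (2002). Lemma 2.1 is a second-derivative version of Smale's estimate for the variation of γ (cf. Blum *et al.*, 1997; Dedieu *et al.*, 2003), with the usual proof. The formula for the derivative of the Newton map is classical in linear spaces, and majorizing an iteration through its derivative goes back to Kantorovich. In a related spirit, Hildebrand (2020) studies the Newton decrement of a self-concordant function through a differential equation along the step.

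## 2. Notions and preliminaries

Throughout, $M$ is connected, complete and finite-dimensional, and $X$ is of class $C^2$; see do Carmo (1992) for the standard geometry. We write $\mathrm D^kX$ for the $k$th covariant derivative of $X$ as a tensor. Thus $\mathrm DX(v)=\nabla_vX$ and $\mathrm D^2X(w,v)=(\nabla_v\mathrm DX)(w)$. Multilinear maps carry the operator norm.

Along a geodesic $c$ we always identify the tangent spaces isometrically by parallel transport. Then $c'$ is constant and, with $A(t)=\mathrm DX(c(t))$,
$$(X\circ c)'=Ac',\qquad A'=\mathrm D^2X(c)(\,\cdot\,,c').\tag{2.1}$$

**DEFINITION 2.1** (Li & Wang, 2006) Let $0<r\le1/\gamma$. The *$k$-piece γ-condition* holds at $q_0$ in $\mathbf B(q_0,r)$ if $\mathrm DX(q_0)$ is invertible and
$$\|\mathrm DX(q_0)^{-1}P_{q_0,q_1}\cdots P_{q_{k-1},q_k}\mathrm D^2X(q_k)\|\le\frac{2\gamma}{(1-\gamma\ell)^3}$$
whenever $\ell=\sum_{i=1}^kd(q_{i-1},q_i)<r$. Here $P_{p,q}$ is parallel transport from $q$ to $p$ along any minimizing geodesic.

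Taking $q_1=\dots=q_k$ shows that each of these conditions implies the one-piece condition, which is the only one used below. Put
$$\psi(u)=1-4u+2u^2,\qquad \rho=\frac{1-1/\sqrt2}{\gamma},\qquad \omega(t)=\frac{2\gamma}{(1-\gamma t)\psi(\gamma t)}.$$
On $[0,\rho)$ the function $\psi(\gamma t)$ is positive and decreasing, so $\omega$ is positive and increasing. Where $\mathrm DX(q)$ is invertible, let
$$\Gamma(q)=\|\mathrm DX(q)^{-1}\mathrm D^2X(q)\|.$$

**LEMMA 2.1** Suppose that the one-piece γ-condition holds at $q_0$ in $\mathbf B(q_0,r)$, where $r\le\rho$. Then, at each point $q$ of this ball, $\mathrm DX(q)$ is invertible and $\Gamma(q)\le\omega(d(q_0,q))$.

*Proof.* Let $t=d(q_0,q)$ and join $q_0$ to $q$ by a minimizing geodesic of unit speed. By (2.1),
$$\|A(0)^{-1}A(t)-I\|\le\int_0^t\frac{2\gamma\,\mathrm ds}{(1-\gamma s)^3}=1-\frac{\psi(\gamma t)}{(1-\gamma t)^2}<1.$$
Hence $A(t)$ is invertible and $\|A(t)^{-1}A(0)\|\le(1-\gamma t)^2/\psi(\gamma t)$. Multiply this by $\|A(0)^{-1}\mathrm D^2X(q)\|\le2\gamma/(1-\gamma t)^3$. □

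The next lemma is the key step. The geodesic in it need not be minimizing.

**LEMMA 2.2** Let $c\colon[a,b]\to M$ be a geodesic with $\|c'\|\le1$, along which $\mathrm DX$ is invertible and $\Gamma(c(t))\le w(t)$ for a continuous function $w$. Suppose that $N(c(a))=(\tau-a)c'(a)$ for some $\tau\in\mathbb R$, and let $y$ solve
$$y'=w(t)\,(y+|\tau-t|),\qquad y(a)=0.\tag{2.2}$$
Then $\|N(c(t))-(\tau-t)c'(t)\|\le y(t)$ on $[a,b]$.

*Proof.* Differentiating $AN=-X$ along $c$ gives $N'+c'=-A^{-1}A'N$. Thus $E=N-(\tau-t)c'$ satisfies $E(a)=0$ and
$$\|E'\|\le w\|N\|\le w\,(\|E\|+|\tau-t|).$$
Integrating and subtracting the integral of (2.2), we find that $z=\|E\|-y$ satisfies $z(t)\le\int_a^tw(s)z(s)\,\mathrm ds$. Gronwall's inequality gives $z\le0$. □

## 3. Generalized γ-theory

We first apply Lemma 2.2 to geodesics issuing from a zero of $X$. Section 4 does not depend on this section.

**LEMMA 3.1** Suppose that $X(p^*)=0$ and that the one-piece γ-condition holds at $p^*$ in $\mathbf B(p^*,r)$, where $r\le\rho$. If a minimizing unit-speed geodesic from $p^*$ reaches $q$ at time $t<r$ with velocity $e$, then
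$$\|N(q)+te\|\le\frac{\gamma t^2}{\psi(\gamma t)}.$$

*Proof.* The right-hand side $y(t)$ satisfies $y(0)=0$ and
$$y'=\frac{2\gamma t(1-2\gamma t)}{\psi(\gamma t)^2}=\omega(t)(y+t).$$
Apply Lemmas 2.1 and 2.2 with $a=\tau=0$ and $w=\omega$. □

Let $K\ge1$ be the geometric constant of Dedieu *et al.* (2003), namely the supremum of $d(\exp_qw,\exp_qv)/\|w-v\|$ over $q\in\mathbf B(p^*,\mathbf r_{p^*})$ and distinct $v,w\in T_qM$ with $\|v\|,\|w-v\|\le\mathbf r_{p^*}$. We take $K$ to be finite, since the next statement is otherwise empty. It is Theorem 3.1 of Li & Wang (2006).

**THEOREM 3.1** Let
$$r_c=\frac{K+4-\sqrt{K^2+8K+8}}{4\gamma},\qquad r=\min\{\mathbf r_{p^*},r_c\}.$$
Assume that $X(p^*)=0$, that the one-piece γ-condition holds at $p^*$ in $\mathbf B(p^*,r)$ and that $\delta=d(p_0,p^*)<r$. Then all the iterates (1.1) exist and
$$d(p_n,p^*)\le\lambda^{2^n-1}\delta,\qquad\text{where }\lambda=\frac{K\gamma\delta}{\psi(\gamma\delta)}<1.$$

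*Proof.* The number $\gamma r_c$ is the root of $Ku=\psi(u)$ in $(0,\gamma\rho)$, so $r<\rho$ and $\lambda<1$. We may assume $\delta>0$. Suppose that $t=d(p_n,p^*)\le\delta$ and take $q=p_n$ in Lemma 3.1. Then $\exp_{p_n}(-te)=p^*$ and $\|N(p_n)+te\|\le t<\mathbf r_{p^*}$. By the definition of $K$,
$$d(p_{n+1},p^*)\le K\gamma t^2/\psi(\gamma t)\le\lambda t^2/\delta.$$
The result follows by induction. □

## 4. Generalized α-theory

Let $0<\alpha\le3-2\sqrt2$. On $[0,1/\gamma)$ consider the majorant of Wang & Han (1990),
$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t}=\frac{2\gamma(r_1-t)(r_2-t)}{1-\gamma t}.$$
We have $0<r_1\le r_2<1/\gamma$. The derivative $h'(t)=-\psi(\gamma t)/(1-\gamma t)^2$ must vanish in $[r_1,r_2]$, so $r_1\le\rho$. On $[0,r_1)$ put $\Phi(t)=t-h(t)/h'(t)$. Since $\Phi'=hh''/(h')^2$ and $\omega=-h''/h'$,
$$\Phi'(t)=\omega(t)\,(\Phi(t)-t).\tag{4.1}$$
Let $t_0=0$ and $t_{n+1}=\Phi(t_n)$, so that $t_1=\beta$. The following facts are known (Wang & Han, 1990; Wang, 1999); we include a proof.

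**PROPOSITION 4.1** For all $n\ge0$, we have $t_n<t_{n+1}<r_1$ and $t_{n+1}-t_n=C_n(\alpha)\beta$.

*Proof.* As $h$ differs from $1/(\gamma(1-\gamma t))$ by an affine function,
$$h(s)-h(t)-h'(t)(s-t)=\frac{\gamma(s-t)^2}{(1-\gamma s)(1-\gamma t)^2}.$$
Set $s=r_i$ and divide by $-h'(t)$ to obtain
$$r_i-\Phi(t)=\frac{\gamma(r_i-t)^2}{(1-\gamma r_i)\psi(\gamma t)},\qquad i=1,2,\quad 0\le t<r_1.\tag{4.2}$$
Together with $h>0>h'$, this gives $t<\Phi(t)<r_1$ on $[0,r_1)$.

Now let $\Delta>0$, and put $z_n=(r_1-t_n)/(r_2-t_n)$ and $\kappa=(1-\gamma r_2)/(1-\gamma r_1)$. By (4.2), $z_{n+1}=\kappa z_n^2$. Also $z_0=\eta$, and $\gamma r_1r_2=\beta/2$ gives $\kappa\eta=(r_1-\beta/2)/(r_2-\beta/2)=\mu$. Hence $z_n=\eta\mu^{2^n-1}$. Since $r_2-t_n=(r_2-r_1)/(1-z_n)$,
$$t_{n+1}-t_n=\frac{\beta\Delta}{2\alpha}\,\frac{z_n(1-\kappa z_n)}{(1-z_n)(1-z_{n+1})}=C_n(\alpha)\beta.\tag{4.3}$$
The case $\Delta=0$ follows because each $t_n$ depends continuously on $\beta$. □

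**THEOREM 4.1** Assume that $0<\alpha\le3-2\sqrt2$ and that the one-piece γ-condition holds at $p_0$ in $\mathbf B(p_0,r_1)$. Then all the iterates (1.1) exist, they converge to a zero of $X$ in $\overline{\mathbf B(p_0,r_1)}$, and
$$d(p_{n+1},p_n)\le C_n(\alpha)\beta,\qquad n\ge0.$$
If $\beta\le\mathbf r_{p_0}$, then $\beta=d(p_1,p_0)$. In particular, Theorem 1.1 holds.

*Proof.* By Lemma 2.1, $N$ is defined on $\mathbf B(p_0,r_1)$. We show by induction that
$$d(p_0,p_n)\le t_n,\qquad\|N(p_n)\|\le t_{n+1}-t_n.\tag{4.4}$$
This is true for $n=0$. Assume it for $n$, and parametrize the step from $p_n$ to $p_{n+1}$ as
$$c(t)=\exp_{p_n}\Big(\frac{t-t_n}{t_{n+1}-t_n}N(p_n)\Big),\qquad t_n\le t\le t_{n+1}.$$
Then $\|c'\|\le1$, so $d(p_0,c(t))\le t<r_1$, and Lemma 2.1 gives $\Gamma(c(t))\le\omega(t)$. Apply Lemma 2.2 with $a=t_n$, $b=\tau=t_{n+1}$ and $w=\omega$. By (4.1), the solution of (2.2) is $y=\Phi-t_{n+1}$. At $t=t_{n+1}$ we obtain
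$$\|N(p_{n+1})\|\le\Phi(t_{n+1})-t_{n+1}=t_{n+2}-t_{n+1},$$
which completes the induction.

Since $d(p_{n+1},p_n)\le\|N(p_n)\|$, the error bound follows from (4.4) and Proposition 4.1. The steps have total length at most $r_1$, so $p_n$ converges to some $p^*\in\overline{\mathbf B(p_0,r_1)}$. Letting $n\to\infty$ in $\|X(p_n)\|\le\|\mathrm DX(p_n)\|\,\|N(p_n)\|$ gives $X(p^*)=0$. Finally, a geodesic from $p_0$ of length at most $\mathbf r_{p_0}$ is minimizing. □

**COROLLARY 4.1** If, in Theorem 4.1, $\alpha<3-2\sqrt2$, then $d(p_{n+1},p_n)\le\mu^{2^n-1}\beta$ for all $n\ge0$.

*Proof.* We argue by monotonicity, as in Li & Wang (2006, Lemma 4.1). Since $\kappa<1$ and $z_n$ decreases, so does $(1-\kappa z_n)/((1-z_n)(1-z_{n+1}))$. By (4.3), $C_n(\alpha)/\mu^{2^n-1}\le C_0(\alpha)=1$. □

**REMARK 4.1** To apply the two-piece condition, the original proof shows that every Newton step is minimizing. For this it quotes the inequality $\mathbf r_q\ge\mathbf r_p-d(p,q)$ (Li & Wang, 2006, Proposition 2.1), which does not hold on every complete manifold. On a half-cylinder closed by a smooth rotationally symmetric cap, the tip has infinite injectivity radius, whereas points of the cylindrical part lie on closed geodesics. See Xu (2017) on the decay of the injectivity radius. No inequality of this kind is used in the present paper.

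## 5. A γ-theorem without the geometric constant

Let $u_0\approx0.081$ be the smallest positive solution of $u/\psi(u)^2=3-2\sqrt2$. The next theorem contains Theorem 5.1 of Li & Wang (2006), which obtains (5.2) under the three-piece condition and a further restriction on $d(p_0,p^*)$ in terms of $\mathbf r_{p^*}$. We omit the trivial case $p_0=p^*$.

**THEOREM 5.1** Assume that $X(p^*)=0$ and that the one-piece γ-condition holds at $p^*$ in $\mathbf B(p^*,r)$, where $r\le\rho$. Let $0<\delta=d(p_0,p^*)<\min\{r,u_0/\gamma\}$, and put
$$u=\gamma\delta,\qquad\bar\gamma=\frac{\gamma}{(1-u)\psi(u)},\qquad\bar\alpha=\beta\bar\gamma.$$
Then $0<\bar\alpha\le u/\psi(u)^2<3-2\sqrt2$, all the iterates (1.1) exist, and
$$d(p_n,p^*)\le\xi^{2^n-1}\delta,\qquad\text{where }\xi=\frac{\bar\alpha}{1-3\bar\alpha}<\frac12.\tag{5.1}$$
Moreover, with $\bar\mu=\mu(\bar\alpha)$ and $\sigma=\sum_{k\ge0}\bar\mu^{2^k-1}$,
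$$d(p_n,p^*)\le\sigma\bar\mu^{2^n-1}d(p_1,p_0).\tag{5.2}$$

*Proof.* Let $B=\overline{\mathbf B(p^*,\delta)}$ and $\varepsilon=u/\psi(u)<1/5$. For $q\in B$, Lemmas 2.1 and 3.1 give, in the notation of the latter,
$$\Gamma(q)\le2\bar\gamma,\qquad\|N(q)+te\|\le\varepsilon t.\tag{5.3}$$
Hence $p^*$ is the only zero of $N$ in $B$, and $0<\beta\le(1+\varepsilon)\delta$. It follows that
$$\bar\alpha\le\frac{\varepsilon(1+\varepsilon)}{1-u}=\frac{u(1-2u)}{\psi(u)^2}\le\frac{u}{\psi(u)^2}<3-2\sqrt2<\frac15.$$
Also $\beta\le(1+\bar\alpha)\delta$, because $\beta>\delta$ implies $\varepsilon\le\bar\gamma\delta<\bar\alpha$. Put $\theta=\bar\alpha/(1-2\bar\alpha)<1/3$.

Suppose that $p_n\in B$ and $0<b=\|N(p_n)\|\le\beta$. Let $c(s)=\exp_{p_n}(sN(p_n)/b)$, and let $T\in[0,b]$ be maximal with $c([0,T])\subset B$. The solution of $y'=2\bar\gamma(y+b-s)$, $y(0)=0$, increases on $[0,b]$. Therefore $y(b)\le2\bar\alpha y(b)+\bar\gamma b^2$, that is, $y(b)\le\theta b^2/\beta$. Lemma 2.2 on $[0,T]$ gives
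$$\|N(c(T))-(b-T)c'(T)\|\le\theta b^2/\beta<2\delta/5.\tag{5.4}$$

If $T<b$, then $d(p^*,c(T))=\delta$. By (5.3) and (5.4), $\|(b-T)c'(T)+\delta e\|<\delta$, so $\langle c'(T),e\rangle<0$. The first variation formula for arc length then shows that $d(p^*,c(s))<\delta$ for $s$ slightly larger than $T$, contrary to the choice of $T$. Thus $T=b$, $p_{n+1}\in B$ and $\|N(p_{n+1})\|\le\theta b^2/\beta$. The last two assertions are trivial if $b=0$.

By induction, $\|N(p_n)\|\le\theta^{2^n-1}\beta$. The iterates therefore converge to a zero of $N$ in $B$, which must be $p^*$. Now
$$\frac{\theta\beta}{1-\theta^2}\le\frac{\bar\alpha(1-2\bar\alpha)(1+\bar\alpha)}{(1-3\bar\alpha)(1-\bar\alpha)}\,\delta\le\xi\delta.$$
Hence, for $n\ge1$,
$$d(p_n,p^*)\le\beta\sum_{k\ge n}\theta^{2^k-1}\le\theta^{2^n-2}\frac{\theta\beta}{1-\theta^2}\le\xi^{2^n-1}\delta,$$
which proves (5.1).

Finally, $m=\bar\mu/(1+\bar\mu)$ satisfies
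$$m(1-m)=\frac{\bar\alpha}{(1-\bar\alpha)^2}\ge\frac{\bar\alpha(1-4\bar\alpha)}{(1-3\bar\alpha)^2}=\xi(1-\xi),$$
since $(1-3\bar\alpha)^2-(1-4\bar\alpha)(1-\bar\alpha)^2=4\bar\alpha^3$. Both $m$ and $\xi$ lie in $(0,1/2)$, so $\xi\le m\le\bar\mu$. From $\delta\le d(p_1,p_0)+m\delta$ we get $\delta\le(1+\bar\mu)d(p_1,p_0)\le\sigma d(p_1,p_0)$. Thus (5.1) implies (5.2). □

## 6. Application to analytic vector fields

In this section $M$, its metric and $X$ are analytic. Where $\mathrm DX(q)$ is invertible, Smale's invariant is
$$\gamma(X,q)=\sup_{k\ge2}\big\|\mathrm DX(q)^{-1}\mathrm D^kX(q)/k!\big\|^{1/(k-1)}.$$
Since only the one-piece condition is needed, a single power series replaces the triple series of Li & Wang (2006, Lemma 6.4).

**LEMMA 6.1** If $\mathrm DX(q_0)$ is invertible, $\gamma>0$ and $\gamma\ge\gamma(X,q_0)$, then the one-piece γ-condition holds at $q_0$ in $\mathbf B(q_0,1/\gamma)$.

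*Proof.* Let $c$ be a unit-speed geodesic from $q_0$. Geodesics and parallel frames are analytic, so $F(t)=A(0)^{-1}\mathrm D^2X(c(t))$ is analytic on $\mathbb R$. Since
$$F^{(k)}(0)=\mathrm DX(q_0)^{-1}\mathrm D^{k+2}X(q_0)(\,\cdot\,,\cdot\,,c',\dots,c'),$$
we have $\|F^{(k)}(0)\|\le(k+2)!\,\gamma^{k+1}$. The Taylor series of $F$ thus converges for $|t|<1/\gamma$, and it equals $F$ there by the identity theorem. For $0\le t<1/\gamma$,
$$\|F(t)\|\le\sum_{k\ge0}(k+2)(k+1)\gamma^{k+1}t^k=\frac{2\gamma}{(1-\gamma t)^3}.\qquad\square$$

The identity $\mu/(1+\mu)^2=\alpha/(1-\alpha)^2$ shows that $\mu(\alpha)\le1/2$ when $\alpha\le\alpha_1:=(13-3\sqrt{17})/4$. Lemma 6.1, Corollary 4.1 and Theorem 5.1 therefore give the following statement, which contains Corollaries 6.3 and 6.4 of Li & Wang (2006).

**COROLLARY 6.1** Let $\gamma>0$.

(i) If $\mathrm DX(p_0)$ is invertible, $\gamma\ge\gamma(X,p_0)$ and $0<\beta\gamma\le\alpha_1$, then the iterates (1.1) converge to a zero of $X$ in $\overline{\mathbf B(p_0,r_1)}$, and $d(p_{n+1},p_n)\le2^{1-2^n}\beta$.

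(ii) Suppose that $X(p^*)=0$, that $\mathrm DX(p^*)$ is invertible and that $\gamma\ge\gamma(X,p^*)$. If $\gamma d(p_0,p^*)$ is less than the smallest positive solution of $u/\psi(u)^2=\alpha_1$, then all the iterates exist and
$$d(p_n,p^*)\le\Big(\sum_{k\ge0}2^{1-2^k}\Big)2^{1-2^n}d(p_1,p_0).$$

## 7. Conclusion

For $C^2$ vector fields on complete Riemannian manifolds, the α-theorem and both γ-theorems of Li & Wang (2006) follow from one differential inequality for the Newton correction. The γ-condition enters only through the pointwise bound of Lemma 2.1, which is why its one-piece form suffices in all three theorems.
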